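# A Polynomial Ascent Method for Transformed Linear Chebyshev Approximation on Finite Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Best Chebyshev approximation by $w(x)\,\phi(L(A,x))$ is considered on a set of $m$ points. Here $\phi$ is any order function, and $L(A,\cdot)$ is a combination of $n$ basis functions with $\ell$-bit integer values. A randomized ascent method, which may exchange several points at a time, finds an exact best approximation or shows that there is none. It solves an expected $O(n^2\log m)$ problems on at most $n+1$ points. Its other work is polynomial in $m$ and $\ell$, with real arithmetic and evaluations of $\phi$ and $\phi^{-1}$ at unit cost. Neither bound involves $\phi$, $w$, or the function approximated, and no Chebyshev set is assumed. Any method that treats $\phi$ as a black box, and evaluates it a number of times bounded in terms of the basis, needs order $n\log(m/n)$ such problems in the worst case. Under the strongish planted clique hypothesis, any such method running in polynomial time needs order $n^2\log m$.

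---

Let $W$ be a set of $m$ points and let $\psi_1,\dots,\psi_n$, $n<m$, be real functions on $W$. Put $\Phi(x)=(\psi_1(x),\dots,\psi_n(x))$ and $L(A,x)=A\cdot\Phi(x)$. Let $\phi$ be an *order function*: a continuous monotonic map of the line into the extended line, strictly monotonic where finite. Given real functions $w$ and $g$, we approximate $f=wg$ by
$$F(A,x)=w(x)\,\phi(L(A,x)).$$
Points where $w$ vanishes contribute no error, and we suppose them removed. The *deviation* on $X\subset W$ is
$$\rho(X)=\inf_A\max_{x\in X}|f(x)-F(A,x)|.$$
We write $\rho$ for $\rho(W)$, assume it finite, and call $A$ best if it attains $\rho$. A *reference problem* is the determination of $\rho(X)$ for a set $X$ of at most $n+1$ points.

Dunham [8, Theorem 5] proved that an ascent through $n+1$ point sets ends at the best approximation. His hypotheses are that the $\psi_j$ form a Chebyshev set and that every $n+1$ point set has a best approximation. His argument bounds the number of steps by $\binom m{n+1}$. Under these hypotheses the problem is of LP type (compare [2]), so the algorithms of Clarkson [6], Kalai [10], and Matoušek, Sharir, and Welzl [12] apply. Together they take an expected $O(n^2m)+\exp(O(\sqrt{n\log n}))$ operations. This is the best exact bound for general $\phi$ that we have found in the literature.

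Whether the error can be made at most a given level is a question of linear programming. Bisection on the level [14] therefore approximates $\rho$, but does not determine it. Brown's method for the related linear sharing problem [4] alternates new bounds with feasibility tests, and we know of no polynomial bound for it. Parametric search [13] would require the zeros of linear combinations of shifted copies of $\phi^{-1}$, and there may be infinitely many. Tardos's algorithm [15], and the strongly polynomial algorithm announced in [17], settle each level but do not choose the level.

We drop both of Dunham's hypotheses and give an ascent of expected length $O(n^2\log m)$, computed in polynomially many operations (Theorem 1). Under his hypotheses, the exponential term above becomes a polynomial in $n$ and $\ell$ (Corollary). Theorems 2 and 3 give the lower bounds, the second of them conditional. The length $\ell$ of the basis values enters the operation count but not the length of the ascent. No bound is claimed for Stiefel's one-for-one exchange.

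Several devices are borrowed. Discarding inequalities with large slack is Tardos's idea [15]. Doubling weights is Clarkson's [6], and our accounting for it resembles that of [1]. Lemma 4 is a weighted form of the sampling lemma of [9]. Testing candidates in random order is standard [5]. The graph construction in Theorem 3 adapts that of [11].

## PRELIMINARIES

We assume that the $\psi_j(x)$ are integers of modulus at most $2^\ell$; rational values can be scaled. The values of $f$ and $w$ are arbitrary reals. An *operation* is a real arithmetic operation or comparison, a toss of a coin with rational bias, an evaluation of $\phi$ or $\phi^{-1}$, or a reference problem. The limits $\phi(\pm\infty)$ are taken as known, and $\phi^{-1}$ is $\pm\infty$ beyond the range of $\phi$.

We use the following result [7, 15, 16]. A linear program with an integer matrix, and any real objective and right-hand side, can be solved in a number of operations polynomial in the bit length of the matrix. For rational data, the numbers occurring can be kept of polynomial length.

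Changing the sign of $A$ if necessary, let $\phi$ be increasing. Let $I=W\times\{1,-1\}$, and for $i=(x,\sigma)$ put
$$\Phi_i=\sigma\Phi(x),\qquad r_i(t)=\sigma|w(x)|\,(\phi(\sigma t)-g(x)),\qquad b_i(d)=\sigma\phi^{-1}\big(g(x)+\sigma d/|w(x)|\big).$$
Both $r_i$ and $b_i$ are increasing order functions, and $r_i(t)\le d$ if and only if $t\le b_i(d)$. Thus $A$ has error at most $d$ exactly when
$$A\cdot\Phi_i\le b_i(d),\qquad i\in I. \tag{1}$$
Let $d_0$ be the largest of $0$ and the numbers $\inf r_i$. Then $\rho\ge d_0$, and every $b_i(d)>-\infty$ when $d>d_0$.

**DEFINITION.** A *circuit* is a minimal set $C\subset I$ for which there are $\lambda_i>0$ with $\sum_C\lambda_i=1$ and $\sum_C\lambda_i\Phi_i=0$. We write $C(u)=\sum_C\lambda_iu_i$, and $X(C)$ for the set of points occurring in $C$. The circuit is *violated at $d$* if $b_i(d)<\infty$ on $C$ and $C(b(d))<0$.

A circuit has at most $n+1$ members, and its multipliers are unique. By Cramer's rule they are at least $1/\kappa$, where $\kappa=(n+1)!\,2^{n\ell}$. Circuits are the supports of the vertices of a polytope. Hence linear programming finds a circuit through a given index inside a given set, or a violated circuit, when one exists. A circuit violated at one level is violated at all lower levels.

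Put $\beta=b(\rho)$, and call $C$ *critical* if $C(\beta)=0$.

**LEMMA 1.** *Let $d\ge d_0$. If $C$ is violated at $d$, then $\rho(X(C))>d$. If no circuit is violated at $d$, then $\rho\le d$. If $\rho>d_0$, a best approximation and a critical circuit exist.*

*Proof.* A circuit violated at $d$ is, by continuity, violated at some $d'>d$. Its inequalities (1) at level $d'$ are inconsistent, so $\rho(X(C))\ge d'$.

If no circuit is violated at $d$, none is violated at any $d'>d$. Since no $b_i(d')$ is $-\infty$, Farkas's lemma shows that (1) is solvable at $d'$. Hence $\rho\le d$.

Let $\rho>d_0$. No circuit is violated at $\rho$, so Farkas's lemma applies at $\rho$ itself. As there are finitely many circuits, one of them is violated at every $d\in[d_0,\rho)$. By continuity it is critical. ∎

When $\rho>d_0$, we can compare the unknown $\beta_i$ with any real $t$, since
$$t<\beta_i\iff r_i(t)<\rho\iff\text{(1) is unsolvable at level } r_i(t). \tag{2}$$
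This test needs no reference problem.

**DEFINITION.** A set $S\subset I$ is *balanced* if the cone generated by $\{\Phi_i:i\in S\}$ is a subspace $V(S)$. A subset $R$ is *full* in $S$ if it generates the same cone.

Let $R$ be full in $S$ and $i\in S$. By Carathéodory's theorem, $-\Phi_i$ is a positive combination of independent vectors indexed by $R$. This gives a circuit $C(R,i)$ with
$$i\in C(R,i)\subset R\cup\{i\}.$$
In particular, the balanced sets are exactly the unions of circuits.

**LEMMA 2.** *For any finite chain of balanced sets there is a set $B$ of at most $2n$ indices such that $B\cap S$ is full in $S$ for every $S$ in the chain.*

*Proof.* Treat the sets in increasing order, starting with $B$ empty. Suppose $B\subset S$ generates a proper subspace $V'$ of $V(S)$. The nonzero images of the $\Phi_i$, $i\in S$, positively span $V(S)/V'$. They therefore contain a minimal positively dependent set, consisting of $k+1$ vectors spanning $k\ge1$ dimensions. Add their indices to $B$. The cone is again a subspace, its dimension has risen by $k$, and at most $2k$ indices were added. Repeat until $B$ is full in $S$, and pass to the next set. ∎

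## DISCARDING INEQUALITIES

In this section $d_0<d<\rho$, and $S$ is a balanced set containing a critical circuit. For a nonempty balanced set $R$ define
$$\nu(R)=\max\{C(\beta):C\subset R \text{ a circuit}\}\in[0,\infty].$$
The function $\nu$ is monotone in $R$. It is used only in the analysis.

The following procedure is called the *sieve*. Put $S_1=S$ and $u^1=b(d)$. For $t=1,\dots,4m$ do the following.

(a) Solve the linear program
$$h_t=\min_A\max\{A\cdot\Phi_i-u^t_i: i\in S_t,\ u_i^t<\infty\},$$
and let $A_t$ be a solution.

(b) Using (2), mark each $i\in S_t$ with $\beta_i>A_t\cdot\Phi_i+2\kappa h_t$. Let $S_{t+1}$ be the union of the circuits in $S_t$ that have no marked member.

(c) For $i\in S_{t+1}$, use (2) to bisect the interval from $u_i^t$ to $A_t\cdot\Phi_i+2\kappa h_t$, obtaining
$$u_i^t\le u_i^{t+1}<\beta_i\le u_i^{t+1}+h_t/(4\kappa^2).$$

The output is $S'=S_{4m+1}$. The interval in (c) has length at most $(2\kappa+1)h_t$, so $O(\log\kappa)$ bisections suffice. The sieve therefore takes polynomially many operations and solves no reference problem.

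**LEMMA 3.** *The sieve is well defined, and $S'$ is balanced and contains a critical circuit. Let $R$ be full in $S$, and suppose that none of the circuits $C(R,i)$, $i\in S$, is violated at $d$. Then $\nu(S')<\nu(R)$.*

*Proof.* We have $u_i^t\le\beta_i$ on $S_t$, with strict inequality when $\beta_i$ is finite. If $S_t$ contains a critical circuit $C$, it follows that $h_t\ge-C(u^t)>0$.

For any circuit $C\subset S_t$,
$$C(\beta)=\sum_C\lambda_i(\beta_i-A_t\cdot\Phi_i),$$
and each difference is at least $-h_t$. A marked member contributes more than $2h_t$ to the sum. Therefore
$$C\subset S_t,\quad C\not\subset S_{t+1}\quad\Longrightarrow\quad C(\beta)>h_t. \tag{3}$$
So a critical circuit is never lost, and by induction the sieve is well defined. The same formula gives $\nu(S_{t+1})\le2\kappa h_t$.

Substituting a best parameter in (a) shows that
$$\beta_i-u_i^t\ge h_t\quad\text{for some } i\in S_t\text{ with } u_i^t<\infty. \tag{4}$$
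Applied at stage $t+1$, this gives $h_{t+1}\le h_t/(4\kappa^2)$. Hence
$$\nu(S_{t+2})\le h_t/(2\kappa). \tag{5}$$

Suppose $R\subset S_t$, where $t\le4m-1$. Take $i$ as in (4), and let $C=C(R,i)$, so that $C\subset S_t$. Either $C(\beta)=\infty$, or, since $C$ is not violated at $d$,
$$C(\beta)=C(u^1)+C(\beta-u^1)\ge\lambda_i(\beta_i-u_i^1)\ge h_t/\kappa.$$
By (5), $C\not\subset S_{t+2}$, and so $S_{t+2}\ne S_t$. If $R\subset S_{4m-1}$, this gives $2m$ strict inclusions and makes $S'$ empty, which is impossible.

Let $t\le4m-2$ be the last index with $R\subset S_t$, and choose $j\in R\setminus S_{t+1}$. The circuit $C(R,j)$ lies in $R$ and satisfies the hypothesis of (3). Thus
$$\nu(R)>h_t>\nu(S_{t+2})\ge\nu(S').\qquad∎$$

## SAMPLING

Lemma 3 with $R=S$ shows that $S'\ne S$. To gain more, we apply it to many small random sets $R$ at once.

Let $S$ be balanced and let positive weights $\omega_i$ be given. Write $\omega(T)=\sum_T\omega_i$. A *sample* contains each $i\in S$ independently with probability $\omega_i/(1+\omega_i)$. Let $\pi(S,\omega)$ be the probability that a sample is full.

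For $R\subset S$, let $A^+(R)$ and $A^-(R)$ be the lexicographically greatest and least points of
$$\{A\in V(S):\ \|A\|_\infty\le1,\ A\cdot\Phi_i\le0\text{ for } i\in R\}.$$
Put $T^\pm(R)=\{i\in S:A^\pm(R)\cdot\Phi_i>0\}$ and $T(R)=T^+(R)\cup T^-(R)$. If $R$ is full, both points are zero and $T(R)$ is empty. Otherwise one of them is a nonzero vector of $V(S)$, and $T(R)$ meets every full subset of $S$.

**LEMMA 4.** *For a sample $R$, the expectation of $\omega(T(R))$ is at most $2n$.*

*Proof.* One linear function can be chosen whose unique maximizer is $A^+(R)$ for every $R\subset S$. By duality and Carathéodory's theorem, at most $n$ of the inequalities indexed by $R$ suffice to determine its maximum. Hence at most $n$ indices $i\in R$ satisfy $i\in T^+(R\setminus\{i\})$.

Let $P(R)$ be the probability of drawing $R$. For $i\notin R$ we have $P(R\cup\{i\})=\omega_iP(R)$. Since $T^+(R)$ is disjoint from $R$,
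$$\sum_RP(R)\,\omega(T^+(R))=\sum_RP(R)\,\#\{i\in R:i\in T^+(R\setminus\{i\})\}\le n.$$
The same argument applies to $T^-$. ∎

## THE ASCENT METHOD

Let $K=2m^2$.

(i) If no circuit is violated at $d_0$, then $\rho=d_0$. The best parameters are the solutions of (1) at $d_0$, if there are any. Stop.

(ii) Take a circuit $C$ violated at $d_0$ and set $d=\rho(X(C))$. If (1) is solvable at $d$, stop. Set $S=I$ and $\omega_i=1/(2m)$ for all $i$.

(iii) Draw $K$ independent samples. If some sample $R$ has $0<\omega(T(R))\le8n$, double the weights on $T(R)$ for the first such $R$, and repeat (iii).

(iv) List the circuits $C(R,i)$, $i\in S$, for $R=S$ and for each full sample $R$. Go through the list in uniformly random order. Whenever a circuit $C$ is violated at the current $d$, replace $d$ by $\rho(X(C))$.

(v) If (1) is solvable at $d$, stop. Otherwise replace $S$ by the output of the sieve and go to (iii).

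On stopping in (ii) or (v), we have $d=\rho$, and any solution of (1) is best.

**THEOREM 1.** *Let $\phi$ be any order function, let the $\psi_j(x)$ be integers of modulus at most $2^\ell$, and let $\rho<\infty$. The method determines $\rho$, and either finds a best approximation or shows that none exists. The deviations of its successive reference problems increase strictly, and their expected number is $O(n^2\log m)$, with an absolute constant. On every run, the number of operations is bounded by a fixed polynomial in $m$ and $\ell$.*

*Proof.* By Lemma 1, each reference problem increases $d$, and $d\le\rho$ throughout. After (iv), no listed circuit is violated at $d$. So Lemma 3 applies to $R=S$ and to every full sample. In particular, each sieve makes $S$ smaller. Call an execution of (iv) a *round*. There are at most $2m$ rounds.

*Doublings.* Consider any finite part of a run, and apply Lemma 2 to its chain of sets $S$. Every doubling doubles the weight of a member of $B$, and that weight was at most $8n$. This can happen to one index at most $\log_2(32nm)$ times. The number of doublings is therefore at most
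$$D=2n\log_2(32nm).$$
The total weight, including that of discarded indices, never exceeds $1+8nD$. Step (iii) is executed at most $D+2m$ times. This proves termination and the bound on operations.

*One round.* The sets of levels at which the listed circuits are violated are nested. The $j$th circuit causes a reference problem only if its set strictly contains those of all its predecessors. This has probability at most $1/j$. Given the past, a round thus solves an expected number of at most $1+\ln(2m(K+1))=O(\log m)$ reference problems. It remains to show that the expected number of rounds is $O(n^2)$.

*Unlucky draws.* Call an execution of (iii) *unlucky* if either of the following holds.

1. $\pi(S,\omega)<\frac12$, and no doubling occurs.
2. With probability more than $1/(2m)$, a further sample would be full and have smaller $\nu$ than every full sample drawn.

By Lemma 4, a sample has $\omega(T(R))>8n$ with probability at most $\frac14$. If $\pi<\frac12$, each sample therefore qualifies for a doubling with probability at least $\frac14$. So the first event has probability at most $(3/4)^K$.

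For the second, let $\tau$ be least such that a sample is full with $\nu\le\tau$ with probability more than $1/(2m)$. If there is no such $\tau$, the event is impossible. Otherwise it requires that none of the $K$ samples be full with $\nu\le\tau$. This has probability at most $(1-1/(2m))^K$.

An execution is thus unlucky with probability at most $2e^{-m}$. Runs with an unlucky execution contribute at most $2m(D+2m)\,2e^{-m}=O(1)$ to the expected number of rounds.

*The remaining runs.* Let $(S,\omega)$ and $(S',\omega')$ belong to consecutive rounds, with $\Delta$ doublings between them. At most $n$ such pairs have $V(S')\ne V(S)$. Consider any other pair.

We have $\pi(S',\omega')\ge\frac12$. A sample for $(S',\omega)$ can be obtained from one for $(S',\omega')$ by keeping each member independently, with a probability that is at least $2^{-\Delta}$. By Lemma 2, a full set has a full subset of at most $2n$ members. Hence
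$$\pi(S',\omega)\ge\tfrac12\,4^{-n\Delta}.$$

A sample for $(S,\omega)$ lies in $S'$ with probability
$$\prod_{i\in S\setminus S'}(1+\omega_i)^{-1}\ge e^{-\omega(S\setminus S')}.$$
Given this event, it is a sample for $(S',\omega)$. If it is also full, Lemma 3 shows that its $\nu$ is smaller than that of every full sample used in the earlier round. That draw was not unlucky, so
$$\frac1{2m}\ge\frac12\,e^{-\omega(S\setminus S')}\,4^{-n\Delta},$$
that is,
$$\ln m\le\omega(S\setminus S')+n\Delta\ln4.$$
Summing over the pairs, the number of rounds is at most
$$1+n+\frac{1+8nD+nD\ln4}{\ln m}.$$
This is $O(n^2)$, because $n<m$. ∎

*Remark.* If (iii) is omitted and (iv) uses only $R=S$, in a fixed order, the method is deterministic. It is still polynomial, and solves at most $4m^2+1$ reference problems. In both versions, integrality serves only to bound $\kappa$ and the cost of the linear programs.

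**COROLLARY.** *Suppose also that the $\psi_j$ form a Chebyshev set and that every $n+1$ point set has a best approximation. Then the best approximation can be found in an expected $O(n^2m)+p(n,\ell)$ operations, where $p$ is a fixed polynomial.*

*Proof.* Fix an $n+1$ point set $X_0$. By Helly's theorem, each $Y\cup X_0$ has a best approximation, and has the same deviation as one of its $n+1$ point subsets. The best approximation is unique [8, Theorem 2]. Hence $Y\mapsto\rho(Y\cup X_0)$ is an LP-type problem of dimension at most $n+1$.

Clarkson's algorithm solves such a problem with an expected $O(nm+n^3\sqrt m\log m)$ violation tests and $O(n^2\log m)$ subproblems of size $O(n^2)$; see [3, Theorems 3.6 and 3.12]. A test costs $O(n)$ operations. Theorem 1 solves a subproblem in a number of operations polynomial in $n$ and $\ell$. The terms containing $\log m$ are absorbed in $O(n^2m)+p(n,\ell)$. ∎

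## A LOWER BOUND

**DEFINITION.** A *bounded method* is an algorithm, possibly randomized, that is given the values of the basis, $f$, and $w$, and always halts with $\rho$. It has access to $\phi$ only through reference problems and at most $Q$ evaluations of $\phi$ and $\phi^{-1}$, where $Q$ depends only on the basis.

It is a *polynomial method* if two further conditions hold. First, $Q$ is polynomial in the bit length of the basis. Second, for rational $f,w$ and rational piecewise linear $\phi$, its running time in the bit model is polynomial in the length of all the data, including $\phi$.

The method of Theorem 1 is polynomial in this sense. Indeed, if basic solutions are used in (a), each stage of the sieve adds only polynomially many bits to the numbers occurring.

Let the basis be a Chebyshev set, with the vectors $\Phi(x)$ distinct. Call $X$ a *simplex* if it has $n+1$ points and $0$ is in the convex hull of $\Phi(X)$. A *list* is a sequence $e_1,\dots,e_z$ of distinct points that misses some simplex.

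Consider a game in which the player knows the basis but not the list. A move consists in naming a simplex. If it misses the list, the player wins. Otherwise the list is disclosed up to and including the first point belonging to that simplex.

**LEMMA 5.** *Given a bounded method and a positive integer $J$, there is a randomized player who, for every list, wins with probability at least $1-(Q+1)/J$. The player makes no more moves than the method solves reference problems on a certain random problem. In that problem $w=1$ and $\phi$ is a piecewise linear homeomorphism of the line. If the method is polynomial, the player's time is polynomial in $J$ and the bit length of the basis.*

*Proof. The problem.* Take $U=10(1,2^{\ell+2},\dots,2^{(n-1)(\ell+2)})$. The numbers $c_x=U\cdot\Phi(x)$ are distinct nonzero multiples of $10$. Put
$$f(x)=c_x-1,\qquad \bar c=\max|c_x|,\qquad\delta_k=\kappa^{-1}(9\bar cJ\kappa)^{-k},\qquad Z=(z+1)(Q+2).$$
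Let the $\xi_k$ be independent and uniform on $\{1/J,2/J,\dots,1\}$. Set $t_0=0$ and $t_{k+1}=t_k+\xi_k\delta_k/(4\bar c)$.

Say that $e_j$ is *struck* at step $j(Q+2)$. Let $s_k(x)=\delta_q/4$ if $x$ is struck at a step $q<k$, and $s_k(x)=0$ otherwise. For $0\le k\le Z$, *box $k$* of $x$ is the square with center $(t_k,\ c_xt_k+s_k(x))$ and half-side $\delta_k$. Each box lies in the interior of the preceding one.

Let $\theta_x$ be the increasing polygonal function through the lower left and upper right corners of these boxes. Define
$$\phi^{-1}(c_x+t)=c_x+\theta_x(t),\qquad |t|\le\delta_0,$$
and let $\phi^{-1}$ be the identity elsewhere.

*Its deviations.* For $0\le d\le1-\delta_0$, system (1) is the same as when $\phi$ is the identity. For $d=1+t$, $|t|\le\delta_0$, it becomes
$$(A-U)\cdot\Phi(x)\le\theta_x(t),\qquad-(A-U)\cdot\Phi(x)\le2+t.$$
At these levels, a circuit containing an inequality of the second kind has value at least $2/\kappa-\delta_0>0$. The other circuits are the simplices. So if a set $X$ of at most $n+1$ points is not a simplex, $\rho(X)$ is the same as when $\phi$ is the identity.

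For a simplex $X$ we have $\sum\lambda_xc_x=0$. Its value at the level $1+t_k\pm\delta_k$ is therefore
$$\sum_X\lambda_xs_k(x)\pm\delta_k.$$
If a point of $X$ is struck at step $k-1$, the value at $1+t_k-\delta_k$ is at least $\delta_{k-1}/(4\kappa)-\delta_k>0$. Then $\rho(X)$ is determined by boxes $0,\dots,k$. Since some simplex misses the list, the formula also gives $|\rho-1-t_Z|\le\delta_Z$.

*The player.* The player runs the method, drawing the $\xi_k$ and building boxes only as needed.

For each evaluation, one new box is built for every point. Unless the argument falls in the range covered by a new box, the value is now determined. The $J$ possible positions of a new box have disjoint projections on both axes, since $\delta_k/(4\bar cJ)>2\delta_{k+1}$. The exceptional case thus has probability at most $1/J$, and in that case the player gives up.

A reference problem on a simplex is made into a move. If $e_1,\dots,e_j$ are disclosed, the player builds any missing boxes up to index $j(Q+2)+1$ and computes the answer. Other reference problems are answered by linear programming.

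If the method halts before the player has won, one more box is built. The method's answer is correct, so $\rho-1$ must lie in the horizontal projection of that box. This again has probability at most $1/J$.

When $e_1,\dots,e_j$ are the points disclosed, no box has index beyond $j(Q+2)+1+(Q+1)=(j+1)(Q+2)$. So no box built depends on an undisclosed point, and the strategy is legitimate. The failure probability is at most $(Q+1)/J$. Finally, the bit length of $\phi$ is polynomial in $Q$, $\log J$, and that of the basis. This gives the statement on time. ∎

The problems of Lemma 5 satisfy both of Dunham's hypotheses.

**THEOREM 2.** *Let $m=q(n+1)$, $q\ge2$. There is an integer Chebyshev set on $m$ points for which every bounded method, for some $f$ and $\phi$ and $w=1$, solves an expected number of at least $(n+1)\ln\frac{q+1}2$ reference problems.*

*Proof.* Take $n+1$ vectors whose convex hull has $0$ in its interior. Replace each by a cluster of $q$ nearby rational vectors, all distinct and in general position, and scale to integers. If the clusters are small, the simplices are exactly the sets with one point in each cluster. List all but one point of the first cluster in random order, then do the same for the second cluster, and so on.

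Consider a player who continues until winning, and an entry of the list drawn from $j\ge2$ remaining points of its cluster. The move during which this entry is first disclosed contains exactly one of those $j$ points. It therefore ends at this entry with probability $1/j$. The expected number of moves, including the winning one, is at least
$$1+(n+1)\sum_{j=2}^q\frac1j\ \ge\ 1+(n+1)\ln\frac{q+1}2.$$

Apply Lemma 5 with $J=m(Q+1)$. After a failure, the player can finish in at most $m$ further moves by avoiding disclosed points. This adds at most $1$ to the expectation, and the theorem follows. ∎

If time is disregarded, this order is exact. There are at most $(2em/(n+1))^{n+1}$ circuits. Listing all of them in step (iv) gives a bounded method with an expected $O(n\log(m/n))$ reference problems for $m\ge2(n+1)$.

## A LOWER BOUND FOR POLYNOMIAL METHODS

We use the strongish planted clique hypothesis of Manurangsi, Rubinstein, and Schramm [11], in the following form. It is unproved. Let $G(N,\frac12)$ denote the uniformly random graph on $N$ vertices.

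**HYPOTHESIS.** There are $\gamma\in(0,\frac12)$ and $\eta>0$ such that no randomized algorithm running in time $N^{\eta\log N}$ does both of the following for all large $N$. It accepts $G(N,\frac12)$ with probability at most $\frac13$. It accepts with probability at least $\frac23$ when a clique is planted on $\lceil N^\gamma\rceil$ random vertices.

**THEOREM 3.** *Assume the hypothesis. For every polynomial method there is $c>0$ with the following property. For each sufficiently large $n$ there are problems with arbitrarily large $m$, satisfying both of Dunham's hypotheses, on which the expected number of reference problems exceeds $cn^2\ln m$.*

*Proof.* The integer $k\ge3$ will be chosen at the end, depending only on the method and $\eta$. Put $p=\binom k2$ and $c=1/(3200k^4p)$. Suppose the assertion fails for some $n\ge4k^2p$. Fix this $n$, let $N\to\infty$, and put
$$q=\lfloor n/(2k^2)\rfloor,\qquad r=\lceil3\log_2N/(k-1)\rceil,\qquad M=N^{3r},\qquad\Lambda=(\ln M)/p.$$

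*Certificates.* Divide the $N$ vertices into $k$ nearly equal parts. A *link* of a graph is a pair of $r$-sets, lying in two different parts, that are completely joined to each other. For a function $y$ on links and an $r$-set $P$ in part $a$, let $y(P,b)$ be the sum of $y$ over the links joining $P$ to a set in part $b\ne a$.

Call $y$ *consistent* if $y(P,b)$ is independent of $b$ for every $P$. Taking differences for successive $b$, we write this as $\Gamma y=0$. The matrix $\Gamma$ has entries $0,\pm1$, with at most four nonzero entries in each column. A *certificate* is a consistent probability vector supported on at most $q$ links.

With probability $1-o(1)$, the graph $G(N,\frac12)$ has no certificate. To see this, suppose the sets occurring in the support cover $u$ vertices. By consistency, each of these vertices has $r$ prescribed neighbors among them in each other part. So at least $u(k-1)r/2\ge\frac32u\log_2N$ edges are prescribed. There are at most $N^u4^{qu}$ possible supports. The probability is thus at most $\sum_{u\ge1}(4^qN^{-1/2})^u=o(1)$.

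With probability $1-o(1)$, a planted clique has at least $2r$ vertices in each part. We condition all planted graphs on this event. Choosing $r$ clique vertices in each part gives a set of $p$ links on which the uniform vector is consistent.

*The basis.* Take independent planted graphs $G_1,\dots,G_q$. Let $H_t$ be the set of links of $G_t$, let $\Gamma_t$ be its matrix, and let $B_t\subset H_t$ be the $p$ chosen links. Put $n'=n-q-1$. Then $4(p(q-1)+q)\le n'$.

Number the rows of all the $\Gamma_t$ consecutively, and associate with row $j$ the vector $(1,j,\dots,j^{n'-1})$. Let $Y_t$ be the matrix whose columns are the vectors associated with the rows of $\Gamma_t$. Let $u_1,\dots,u_{q+1}$ be the unit vectors of $\mathbb R^{q+1}$. Form the following vectors in $\mathbb R^{q+1}\times\mathbb R^{n'}$:

- for each link of $H_t$, the vector $(u_t,\ \varepsilon^tY_tv)$, where $v$ is its column in $\Gamma_t$;
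- the set $H_{q+1}$ of vectors $(u_{q+1},\ \varepsilon^{q+1}v)$, where $v$ is a unit vector or $-(1,\dots,1)$;
- the vector $x_0=(-u_1-\dots-u_{q+1},\ 0)$.

Add $\delta(j,j^2,\dots,j^n)$ to the $j$th vector, and scale all the vectors by one factor to make them integral. These are the $\Phi(x)$. Here $\varepsilon=M^{-\alpha}$ and $\delta=M^{-\alpha'}$, where the integer $\alpha$ is large in terms of $n$, and the integer $\alpha'$ is large in terms of $n$ and $\alpha$.

We have $m\to\infty$ and $m\le M$. For large $N$, the bit length of the basis is at most $M^2$. The basis has three further properties.

(A) *It is a Chebyshev set.* Before scaling, each determinant of order $n$ is a polynomial in $\delta$ whose leading coefficient is a nonzero Vandermonde determinant. The numerators and denominators of its coefficients are bounded by a power of $M$ depending only on $n$ and $\alpha$. So it does not vanish when $\alpha'$ is large.

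(B) *The set $\{x_0\}\cup B_1\cup\dots\cup B_q\cup H_{q+1}$ contains a simplex.* Before perturbation these vectors span $\mathbb R^n$. They have a positive dependence, with coefficient $1$ on $x_0$, $1/p$ on each link, and $1/(n'+1)$ on $H_{q+1}$. By Cramer's rule, the perturbation can be absorbed by small changes in the coefficients of $n$ independent vectors. Now use (A).

(C) *Let $t\le q$. If a simplex $X$ has $X\cap H_s\subset B_s$ for all $s<t$ and $|X\cap H_t|\le q$, then it contains the support of a certificate for $G_t$.*

To prove (C), let $y_s$ be the restriction of the multipliers of $X$ to $H_s$. The exponents $O(1)$ below depend only on $n$. The first $q+1$ coordinates show that each $y_s$ has sum $1/(q+2)+o(1)$. The other coordinates give
$$\Big\|\sum_{s\le t}Y_s(\varepsilon^s\Gamma_sy_s)\Big\|_\infty\le M^{O(1)}\varepsilon^{t+1}.$$
The vectors $\Gamma_sy_s$, $s\le t$, have at most $n'$ nonzero entries in all. Any $n'$ columns of the matrices $Y_s$ form a nonsingular Vandermonde matrix. Cramer's rule therefore gives $\|\Gamma_ty_t\|_\infty\le M^{O(1)}\varepsilon$.

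The minimum of $\|\Gamma_ty\|_\infty$ over probability vectors on $X\cap H_t$ is the value of a linear program with at most $q+1$ variables and coefficients $0,\pm1$. It is either zero or at least $1/(q+1)!$. For large $\alpha$ it must be zero. This proves (C).

*The list.* Give each link of $H_t\setminus B_t$, $t\le q$, an independent exponential time $\tau$ of mean $1$. List these links in the lexicographic order of their *positions* $(t,\tau)$. By (B), this is a list.

Use the player of Lemma 5 with $J=100(Q+1)$, who wins with probability at least $0.99$. Since $q\ge2p$ and $q\ge n/(4k^2)$, our supposition bounds the expected number of moves by
$$cn^2\ln M\le(q-p)\,q\Lambda/100. \tag{6}$$

Each move sweeps the interval from the furthest position disclosed before it to the furthest disclosed after it. The winning move sweeps all remaining positions. Let $E_t$ be the event that a move containing the support of a certificate for $G_t$ is made before any position beyond $(t,\Lambda)$ has been disclosed.

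Credit a move with the length that it sweeps in $\{t\}\times[0,\Lambda]$, summed over those $t$ for which it contains no such support. While a move earns credit at $t$, it contains no listed link of any $H_s$ with $s<t$. By (C), it then contains more than $q-p$ listed links of $H_t$, none of which has been passed. Exponential times have no memory, so the sweep is stopped at rate at least $q-p$. Given the past, the expected credit of a move is therefore at most $1/(q-p)$.

If the player wins and $E_t$ fails, the total credit earned at $t$ is $\Lambda$. Hence (6) gives
$$\sum_{t=1}^q\Pr(\text{win and not }E_t)\le q/100.$$
The average of $\Pr(E_t)$ over $t$ is thus at least $0.98$.

*Detecting a clique.* Given a graph $G$, perform the following trial. Choose $t$ uniformly, put $G_t=G$, and generate the other planted graphs. Their sets $B_s$ are known, but $B_t$ is not. Assign times as before, except that every link of $H_t$ receives one. Run the player, within its time bound, until an answer would pass $(t,\Lambda)$. Accept if some move contains the support of a certificate for $G$. Only the order of the times and their comparison with $\Lambda$ are used, and these can be simulated with negligible error.

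Repeat the trial $10M$ times. A graph without a certificate is never accepted, so $G(N,\frac12)$ is accepted with probability $o(1)$.

Now let $G$ be planted. With probability $e^{-p\Lambda}=1/M$, all links of $B_t$ receive times exceeding $\Lambda$. Given this, the trial reproduces the true game up to and including the first move that passes $(t,\Lambda)$.

Let $\chi$ be the probability of $E_t$, for random $t$, conditional on $G_t=G$ and its planted clique. A trial accepts with probability at least $\chi/M$. The mean of $\chi$ is at least $0.98$, so $\chi\ge\frac12$ with probability at least $0.96$. Thus $G$ is accepted with probability at least $0.96(1-e^{-5})-o(1)>\frac23$.

For large $N$, the total time is at most $M^{C}=N^{3Cr}$, where $C$ depends only on the method. Choose $k$ so large that $3Cr\le\eta\log N$ for all large $N$. This contradicts the hypothesis. ∎

Subject to the hypothesis, the order $n^2\log m$ in Theorem 1 is therefore best possible among polynomial methods.
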